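# The Cost of Secure Sublinear Time Differentially Private Quantile Computation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parties with large sorted data sets can securely compute their joint median while inspecting only a few records. Böhler and Kerschbaum carried this over to the exponential mechanism, but their protocol reveals its pruning decisions and satisfies only a relaxed form of differential privacy. We determine what it costs to reveal the output and nothing else.**

Consider two parties with $n$ records each from a universe of size $U$, where $n^2\le U\le n^{O(1)}$. Let the privacy parameter be $\epsilon\le1$ and the simulation error $2^{-\kappa}$, where $C\log U\le\kappa\le\epsilon\sqrt n$ for a large constant $C$. Securely sampling the exponential mechanism for the median takes $\Theta(\frac\kappa\epsilon\log n)$ record accesses and $\Theta(\frac\kappa\epsilon\log^2n)$ bits of input to the secure computation. Our protocol has standard pure differential privacy and tolerates any number of malicious parties. Every mechanism with rank error at most $n^{0.9}$ needs $\Omega(\log^2n)$ bits. So does the exact median of distinct values, which shows that the protocol of Aggarwal, Mishra and Pinkas is optimal.

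For a fixed number of quantiles, weighted by a fixed, exponentially decaying function of their rank errors, we prove a dichotomy. If the weight is a product over the quantiles, the cost is polynomial in $\kappa$ and $\log n$. Otherwise it is $\Omega(n)$. The lower bounds on bits concern statistical security with ideal functionalities such as oblivious transfer. Those on record accesses hold under any cryptographic assumption.

## I. Introduction

Organizations that benchmark salaries or risks need quantiles of data that none of them may disclose. Generic secure computation processes every record cryptographically, which is expensive for large data sets. The median is the classical exception. Aggarwal, Mishra and Pinkas [1] compute it with $O(\log n)$ secure comparisons, each of which prunes half of the data. The comparison results can be made public because each party could infer them from the median.

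The exact median is itself a sensitive record. Böhler and Kerschbaum [3] therefore prune as in [1] and then sample the exponential mechanism [17] on what remains. A noisy median, however, no longer determines the pruning decisions. They obtain differential privacy (DP) only between neighboring data sets that happen to be pruned in the same way.

This leaves a basic question. Which exponential mechanisms for quantiles can be sampled in sublinear time with no leakage beyond the sample, and at what cost? Even for the exact median, a logarithmic gap separates [1] from the insecure communication complexity [14].

Our contributions are

- a protocol that samples the exponential mechanism for the median, up to statistical distance $2^{-\kappa}$, with standard $\epsilon$-DP and malicious security with abort. On sorted inputs it needs only oblivious transfer (OT) and time polynomial in $\kappa/\epsilon$, $\log n$, $\log U$ and the number of parties (Theorem 1),
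- a lower bound technique for sublinear secure computation. For polynomial-size universes and small simulation error, it shows that both this protocol and that of [1] are optimal in the cost models of Section II (Theorems 2 and 3),
- a dichotomy for exponential mechanisms that weight a fixed number of quantiles by their rank errors: independent sampling is cheap, and every other exponentially decaying weight function has at least linear cost (Theorem 4).

For example, two exact quartiles can be computed securely at polylogarithmic cost, and so can two independently sampled DP quartiles. The exponential mechanism that scores a pair by its larger rank error has at least linear cost.

TABLE I. Two-party costs for $n^2\le U\le n^{O(1)}$, $\epsilon\le1$ and $C\log U\le\kappa\le\epsilon\sqrt n$.

| Task | Bits | Reads |
|---|---|---|
| Exact median, or cheapest $\epsilon$-DP median with rank error $\le n^{0.9}$ | $\Theta(\log^2n)$ | not studied |
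| Exponential mechanism for the median | $\Theta(\frac\kappa\epsilon\log^2n)$ | $\Theta(\frac\kappa\epsilon\log n)$ |
| Fixed non-product mechanism of Theorem 4 | $\Omega(n)$ | $\Theta(n)$ |

Section II sets out the cost models and Section III the preliminaries. Sections IV and V develop the protocol, and Section VI proves the lower bounds. Related work follows in Section VII and open questions in Section VIII.

## II. Problem Description

Parties A and B hold data sets $x$ and $y$. Both are to learn one sample $\theta$ from a prescribed distribution $\pi_{x,y}$.

### A. Models for Sublinear Secure Computation

In the *bit model*, the parties may use any ideal functionalities, including OT, correlated randomness and stateful trusted computation. The cost is the worst-case number of bits that A sends to B or to a functionality. Local computation and incoming messages are free, and the transcript determines whose turn it is. A lower bound in this model applies to the number of bit OTs plus ordinary communication. It also applies to the total input length of the circuits that a protocol evaluates securely.

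In the *read model*, A's input is a sorted array. The cost is the worst-case number of positions that A inspects, including during any setup. Any cryptography is allowed. A lower bound in this model applies to running time.

### B. Techniques

Suppose a protocol reveals on which side of a threshold the output lies. This bit must have almost exactly the right distribution, so the parties must first supply all data that can move probability across the threshold. For one quantile, a short window of records around the threshold suffices. This gives our protocol.

The lower bounds show that such data must really be supplied, at a logarithmic number of different thresholds. When quantiles interact, a threshold for one of them requires the windows of the others, whose locations are still unknown. The only way out of this circularity is to supply linearly many windows.

## III. Preliminaries

### A. Notation

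The universe is $\{0,\dots,U-1\}$, with $U$ a power of two. Data sets are multisets. We write $D[j]$ for the $j$-th smallest record of $D$, with $D[j]=0$ for $j<1$ and $D[j]=U-1$ for $j>|D|$. The number of records that are at most $t$ is $F_D(t)$. Without a subscript, $F$ refers to the union of all inputs.

The *rank error* $r_k(D,\theta)$ for target rank $k$ is the point of $[F_D(\theta-1)-k,\,F_D(\theta)-k]$ closest to zero. Logarithms are binary, and $[N]=\{1,\dots,N\}$.

### B. Differential Privacy and the Exponential Mechanism

**Definition 1** (Differential privacy [8])**.** *A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr[\mathcal M(D)=\theta]\le e^\epsilon\Pr[\mathcal M(D')=\theta]$ for all $\theta$ and all $D,D'$ that differ by adding or removing one record.*

**Definition 2** (Exponential mechanism for the median)**.** *Let $u(D,\theta)=-|r_{|D|/2}(D,\theta)|$. The mechanism $\mathrm{EM}_\epsilon$ outputs $\theta$ with probability proportional to $e^{\epsilon u(D,\theta)}$.*

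For even $|D|$ this is the mechanism of [3]. The utility $u$ has sensitivity $1/2$, so $\mathrm{EM}_\epsilon$ is $\epsilon$-DP [17]. The median $D[\lceil|D|/2\rceil]$ has utility zero, so the total weight is at least one.

### C. Secure Computation

Our lower bounds use only the following consequence of semi-honest security.

**Definition 3** ($\delta$-security)**.** *A protocol is $\delta$-secure for $\pi$ if there is a simulator such that, for all $x,y$, the pair (A's view, B's output) is $\delta$-close to $(\mathrm{Sim}(x,\theta),\theta)$ with $\theta\sim\pi_{x,y}$. In the bit model, closeness is statistical. In the read model, it is required only for tests of size $\mathrm{poly}(n)$ that see the output and the sequence of positions read.*

Changing $\pi$ by statistical distance $\delta'$ increases the error by at most $\delta'$.

Our protocol also meets the usual stand-alone definition of security with abort against static malicious adversaries. We describe it using a stateful ideal functionality. Any such functionality, given by Boolean circuits, can be realized from ideal OT against any number of malicious parties, with abort and statistical error $2^{-\kappa}$. The cost is polynomial in the circuit size, the number of parties and $\kappa$ [11].

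## IV. Building Blocks for DP Median Selection

The exponential mechanism depends almost entirely on the records near the target rank, a fact also used in [3, 10, 12].

**Definition 4** (Slice mechanism)**.** *Fix a width $w\ge1$ and an efficiently computable target rank $k=k(|D|)\in\{0,\dots,|D|\}$. A slice mechanism outputs a uniform universe element with some fixed probability $\gamma\ge0$. Otherwise it applies a randomized circuit to $|D|$ and the slice $(D[k-w],\dots,D[k+w])$, and the result always lies in $[D[k-w],D[k+w]]$.*

The uniform component absorbs truncation and rounding errors. This is a standard device; see [15] for a general treatment.

**Lemma 1.** *Let $\epsilon\le1$ and $\xi=\epsilon\gamma/(4U)$. Suppose that for each pair of neighbors, the two output distributions of $\mathcal M$ are within statistical distance $\xi$ of two distributions whose ratios lie in $[e^{-\epsilon},e^\epsilon]$. Then replacing the output by a uniform element with probability $\gamma$ gives an $\epsilon$-DP mechanism.*

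*Proof:* The inequality of Definition 1 fails for $\mathcal M$ by at most $(1+e^\epsilon)\xi\le\epsilon\gamma/U$. The uniform component supplies slack $(e^\epsilon-1)\gamma/U\ge\epsilon\gamma/U$. ∎

**Lemma 2.** *For $\epsilon\le1$ and an integer $\kappa\ge\log(U/\epsilon)$, there is an $\epsilon$-DP slice mechanism of width $O(\kappa/\epsilon)$ within statistical distance $2^{-\kappa}$ of $\mathrm{EM}_\epsilon$. Its circuit has size polynomial in $\kappa/\epsilon$ and the bit length of $|D|$.*

*Proof:* Take $k=\lceil|D|/2\rceil$, $\gamma=2^{-\kappa-1}$, $\xi$ as in Lemma 1, and $w=\lceil\epsilon^{-1}\ln(2U/\xi)\rceil$. Values outside $[D[k-w],D[k+w]]$ have utility at most $-w$. Their total probability is at most $Ue^{-\epsilon w}\le\xi/2$.

Inside this range, the slice and $|D|$ determine the utility, which is constant on each of $O(w)$ intervals. As in [3], select an interval by its total weight and then a uniform element of it. With $O(\kappa)$ bits of precision, the additional error is at most $\xi/2$. Now apply Lemma 1. The final distance is at most $\gamma+\xi\le2^{-\kappa}$. ∎

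## V. Secure Sublinear Time Sampling of the Median

### A. Protocol Description

There are $m$ parties, each with at most $n$ sorted records. As in the multi-party protocol of [1], they run a binary search over the universe with consistency checks. Here the search is for the noisy output $\theta$, which the functionality $\mathcal F$ samples when it is first needed.

---
**Algorithm 1** Secure evaluation of a slice mechanism.

1. Each party $i$ submits its size $n_i\le n$. With probability $\gamma$, $\mathcal F$ secretly fixes a uniform $\theta$. The search interval is the universe.
2. Repeat $\log U$ times, with $t$ the largest value in the lower half of the search interval:
   - a. Party $i$ submits the number $f_i$ of its records that are at most $t$. It also submits its records at positions $f_i-2w+1,\dots,f_i+2w$, as far as these exist.
   - b. $\mathcal F$ aborts unless each party's submissions so far agree with some sorted array of length $n_i$.
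   - c. Let $f=\sum_if_i$. If $\theta$ is not yet fixed and $k-w\le f<k+w$, then $\mathcal F$ computes the slice and secretly fixes $\theta$ by running the circuit.
   - d. If $\theta$ is fixed, $\mathcal F$ announces the half that contains it. Otherwise it announces the lower half if $f\ge k+w$ and the upper half if $f<k-w$.
3. Output the remaining value.
---

**Lemma 3.** *Fix the coins of $\mathcal F$. On honest submissions, the announcements are the binary digits of the output that the slice mechanism gives with these coins.*

*Proof:* This is clear if $\theta$ is fixed in step 1, so assume it is not. If $f\ge k+w$, the output is at most $D[k+w]\le t$. If $f<k-w$, it is at least $D[k-w]>t$.

In the remaining case, all slice positions lie in $\{f-2w+1,\dots,f+2w\}$. These positions hold the $2w$ largest records that are at most $t$ and the $2w$ smallest records above $t$. All of them were submitted, so step 2c computes the correct slice. ∎

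### B. Complexity and Security

**Theorem 1.** *Let $\epsilon\le1$ and $\kappa\ge\log(U/\epsilon)$. On sorted inputs, Algorithm 1 computes an $\epsilon$-DP mechanism within statistical distance $2^{-\kappa}$ of $\mathrm{EM}_\epsilon$. Each party reads $O((\frac\kappa\epsilon+\log n)\log U)$ records and submits $O((\frac\kappa\epsilon\log U+\log n)\log U)$ bits.*

*With ideal $\mathcal F$, security is perfect against any number of semi-honest parties and, with abort, against any number of malicious parties. With ideal OT alone, it holds with statistical error $2^{-\kappa}$ and running time $\mathrm{poly}(m,\kappa/\epsilon,\log n)$.*

*Proof:* Use the mechanism of Lemma 2. Each iteration needs one local binary search and $4w$ records per party, which gives the costs. By Lemma 3, semi-honest parties see only the digits of the output.

A malicious adversary may adapt its submissions to these digits. We show that its whole strategy nevertheless corresponds to fixed inputs. Fix its coins. Each node of the binary search tree then determines its submissions along the path to that node. Call a node *valid* if no abort occurs up to and including the check at that node. Validity does not depend on the honest inputs.

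We claim that, for each valid node $v$ and each corrupted party, one sorted array agrees with the submissions at $v$, at its ancestors and at all its valid descendants. We use induction from the leaves. Let $t$ be the threshold at $v$ and $f$ the party's count there. Take arrays $a^0,a^1$ for the two children. For a missing or invalid child, take any array that agrees with the path to $v$.

Both arrays have exactly $f$ entries that are at most $t$, and they coincide on positions $f-2w+1,\dots,f+2w$. Join the first $f$ entries of $a^0$ to the remaining entries of $a^1$. The result is sorted. It equals $a^0$ up to position $f+2w$ and equals $a^1$ after position $f-2w$. Valid left descendants have counts at most $f$, and valid right descendants have counts at least $f$. Hence all their submitted entries are preserved, as are the entries on which $a^0$ and $a^1$ agree. Each count is implied by the submitted entries next to it. This proves the claim.

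The simulator collects these entries by rewinding. Suppose the ancestors' counts show that a node's interval contains no record of a party. Then that party's valid submissions at and below the node only repeat earlier entries. So it suffices to explore the valid nodes whose intervals contain a corrupted record, together with their children. By the claim, there are $O(mn\log U)$ of these.

The simulator completes the entries to sorted arrays, sends them to the trusted party and receives $\theta$. It runs the adversary on the digits of $\theta$ and aborts if that run does. Until an abort, the adversary's submissions equal the honest submissions for the extracted arrays. By Lemma 3, the real and simulated executions are identically distributed.

Finally, $\mathcal F$ has circuits of size $\mathrm{poly}(m,\kappa/\epsilon,\log n)$, so [11] gives the last statement. ∎

The security proof applies to every slice mechanism. If the output distribution is not prescribed, the windows can be avoided: Appendix A gives an $\epsilon$-DP median with rank error $O(\kappa/\epsilon)$ at bit cost $O(\log n\log U)$.

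## VI. Lower Bounds

Throughout this section, both parties hold exactly $n$ records, $n$ is sufficiently large, and $c$ is the cost of a $\delta$-secure protocol.

### A. Linked Inputs

Fix a finite set $\mathcal Y$ of inputs for B, and write $[y]\in\mathbb R^{\mathcal Y}$ for the unit vector of $y$.

**Definition 5** (Links)**.** *A vector $\lambda\in\mathbb R^{\mathcal Y}$ is* invisible *for $x$ if $\sum_y\lambda_y\pi_{x,y}=0$. Given a tuple $(x_1,x_2,\dots)$ of inputs for A, let $\|\nu\|$ be the least value of $\sum_i\|\lambda_i\|_1$ over decompositions $\nu=\sum_i\lambda_i$ with $\lambda_i$ invisible for $x_i$, or $\infty$ if there is none. The tuple* $\Lambda$-links *$y$ and $y'$ if $\|[y]-[y']\|\le\Lambda$.*

The quantity $\|\cdot\|$ is homogeneous and satisfies the triangle inequality. If $\pi_{x,y}=\pi_{x,y'}$ for some $x$ in the tuple, then $\|[y]-[y']\|\le2$.

Suppose B has inputs that force each relevant output $\theta$, whatever A holds, and write $[\theta]$ for their unit vectors. Then $[y]-\sum_\theta\pi_{x,y}(\theta)[\theta]$ is invisible for $x$. For any tuple containing $x$ and $x'$, subtraction gives

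$$\Big\|\sum_\theta\big(\pi_{x,y}(\theta)-\pi_{x',y}(\theta)\big)[\theta]\Big\|\le4.\tag{1}$$

### B. Pinned Sites

We divide A's input into *sites* and track when each is *pinned*, that is, substantially disclosed. Fix an integer $g\ge1$ and a bound $\Lambda\ge1$.

*Bit model:* A's input is described by independent random variables with joint law $\mu$. Each site $e$ is a block of these variables, and the sites split into two classes of pairwise disjoint blocks. Each site has a set of *bad* triples of inputs, defined in terms of its block. Three independent samples from $\mu$ are bad with probability at most $2^{-h}$, where $h\ge4g$. Unless stated otherwise, a triple is bad if its first two inputs agree on the block.

Treat B and all functionalities as one party. The transcript consists of $c$ bits from A, each preceded by a possibly empty incoming message, and a final message that includes B's output. A prefix $\tau$ has probability $\alpha_x(\tau)\beta_y(\tau)$. Put $\bar\alpha(\tau)=\mathbb E_\mu\alpha_x(\tau)$. The posterior

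$$\mu_\tau(x)=\mu(x)\alpha_x(\tau)/\bar\alpha(\tau)$$

does not depend on $y$ and changes only when A sends a bit. A site becomes pinned when three independent samples from $\mu_\tau$ are first bad with probability above $1/(2g)$. A set $E$ of at most $g$ sites *guards* $(y,y')$ if every triple that is bad for no site of $E$ $\Lambda$-links $y$ and $y'$.

*Read model:* A's input $x$ is fixed. The sites are disjoint sets of $h\ge1$ array positions each. A site becomes pinned when all its positions have been read. A set $E$ of at most $g$ sites *guards* $(y,y')$ if, for every choice of one position per site of $E$, some input $x'$ differs from $x$ only in those positions and $(x,x')$ $\Lambda$-links $y$ and $y'$.

In both models, let $\Pi$ list the pinned sites in order of pinning, with ties broken in a fixed order. Let $\Pi^E$ be the sequence $(\Pi,\theta)$ cut off just after the first member of $E$, or the whole sequence if there is none. We write $\Pr_y$ for probabilities when B holds $y$. Call $y,y'$ *separated* if some set $O$ has $\pi_{x,y}(O)=1$ and $\pi_{x,y'}(O)=0$ for all inputs $x$ under consideration. In the read model, events and sets must be decidable in polynomial time, as all those used below are.

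Set $\eta=6(c+1)\Lambda|\mathcal Y|\delta$ in the bit model and $\eta=h^g\Lambda\delta$ in the read model.

**Lemma 4** (Pinning)**.**

1. *For every $y$, $\mathbb E_y|\Pi|\le24gc/h$.*
2. *If $E$ guards $(y,y')$, then $|\Pr_y[\mathcal A]-\Pr_{y'}[\mathcal A]|\le\eta$ for every event $\mathcal A$ determined by $\Pi^E$.*
3. *If, in addition, $y,y'$ are separated, then under either input some site of $E$ is pinned with probability at least $1-3\eta$.*

*Proof:* *Part 1.* In the read model, $|\Pi|\le c/h$. In the bit model, consider the moment at which $e$ is pinned. An event of prior probability at most $2^{-h}$ now has probability above $1/(2g)$. By data processing, three times the relative entropy of the block's posterior from its prior is at least $h/(2g)-1\ge h/(4g)$.

The transcript stopped at that moment is a function of the full transcript. Hence the full transcript has mutual information at least $\Pr_y[e\in\Pi]\cdot h/(12g)$ with the block. Mutual information is superadditive over independent blocks, and the transcript carries at most $c$ bits about A's input. Summing over both classes gives $\mathbb E_y|\Pi|\cdot h/(12g)\le2c$.

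*Part 2, bit model.* Let $Q_{x,z}(\tau)$ be the probability of the prefix $\tau$ in the simulation for inputs $(x,z)$, and put

$$\mathrm{err}_x(\tau)=\sum_{z\in\mathcal Y}|\alpha_x(\tau)\beta_z(\tau)-Q_{x,z}(\tau)|.$$

For fixed $x$, the value $Q_{x,z}(\tau)$ is linear in $\pi_{x,z}$. Every $\lambda$ invisible for $x$ therefore satisfies

$$\alpha_x(\tau)\Big|\sum_z\lambda_z\beta_z(\tau)\Big|\le\|\lambda\|_1\,\mathrm{err}_x(\tau).$$

Call $\tau$ *open* if it ends with an incoming message, $\bar\alpha(\tau)>0$, and no site of $E$ has been pinned. For open $\tau$, draw $x_1,x_2,x_3$ independently from $\mu_\tau$. With probability at least $1/2$ they link $y$ and $y'$, and then

$$|\beta_y(\tau)-\beta_{y'}(\tau)|\le\Lambda\sum_{i=1}^3\mathrm{err}_{x_i}(\tau)/\alpha_{x_i}(\tau).$$

Taking expectations yields

$$|\Pr\nolimits_y[\tau]-\Pr\nolimits_{y'}[\tau]|\le6\Lambda\,\mathbb E_\mu\mathrm{err}_x(\tau).$$

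For each of the $c+1$ prefix lengths, $\sum_\tau\mathrm{err}_x(\tau)\le2\delta|\mathcal Y|$. So the left side sums to at most $2\eta$ over all open $\tau$.

Stop the transcript when a site of $E$ is first pinned. The result determines $\Pi^E$. It is either a complete open transcript, or an open prefix followed by one bit whose conditional law does not depend on B's input. Its laws under $y$ and $y'$ therefore have statistical distance at most $\eta$.

*Part 2, read model.* Stop just before A receives the record that first pins a site of $E$, or at the end if there is none. Each site of $E$ then has a least unseen position. Split $\mathcal A$ into at most $h^g$ events according to these positions.

Fix one such event and the corresponding $x'$. With the same coins, the executions on $x$ and $x'$ coincide until one of the chosen positions is seen. So for every $z\in\mathcal Y$, the event has the same probability $p(z)$ under $(x,z)$ and $(x',z)$. By security, $p(z)$ is within $\delta$ of a linear function of $\pi_{x,z}$, and likewise for $x'$. Thus $|\sum_z\lambda_zp(z)|\le\delta\|\lambda\|_1$ whenever $\lambda$ is invisible for either input. It follows that $|p(y)-p(y')|\le\Lambda\delta$. Sum over the events.

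*Part 3.* The event that no site of $E$ is pinned and $\theta\in O$ is determined by $\Pi^E$. It has probability at most $\delta$ under $y'$, hence at most $\delta+\eta$ under $y$. Add $\Pr_y[\theta\notin O]\le\delta$, and use $\delta\le\eta$. The case of $y'$ is symmetric. ∎

The next lemma shows that a search along a line must pin sites at many scales.

**Lemma 5** (Paths)**.** *Let $g=1$. Suppose that for each $e\in[N]$, site $e$ guards a separated pair $(y_{e-1},y_e)$. If $N\ge4$ and $\eta\le1/(10N)$, then $c=\Omega(h\log N)$.*

*Proof:* By discarding sites, assume $N$ is a power of four. For $\ell=4,16,\dots,N$, partition $[N]$ into intervals of length $\ell$. For such an interval $I$, let $f_I$ be the first member of $I$ in $\Pi$, if there is one.

For every $e\in I$, the sequence $\Pi^{\{e\}}$ determines $f_I$. By Lemma 4, the probability of an event about $f_I$ varies by at most $N\eta$ among the inputs $y_j$ with $j\in I$. Under any one of them, $f_I$ exists with probability at least $1-3\eta$. Each possible value of $f_I$ is at distance at least $\ell/4$ from at least half of $I$. Therefore

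$$\frac1\ell\sum_{j\in I}\Pr\nolimits_{y_j}\big[\ell/4\le|f_I-j|<\ell\big]\ge\frac{1-3\eta}2-N\eta\ge\frac14.$$

The distance ranges for different $\ell$ are disjoint, so they count different pinned sites. Averaging over $j\in[N]$ gives some $j$ with $\mathbb E_{y_j}|\Pi|\ge\frac14\log_4N$. Apply part 1 of Lemma 4. ∎

### C. Exact and Approximate Medians

**Theorem 2.** *Let $\delta\le n^{-4}$ and $U\ge8$.*

1. *Suppose that on all inputs, $\pi$ outputs a value of utility at least $-n^{0.9}$ with probability at least $1-\delta$. Every $\delta$-secure protocol for $\pi$ has bit cost $\Omega(\log n\cdot\log\min\{n,U\})$.*
2. *If $U\ge8n$, every $\delta$-secure protocol for the exact median has bit cost $\Omega(\log^2n)$, even when all $2n$ records are distinct.*

*Proof:* We prove part 1 here and part 2 in Appendix B. We may assume $c\le\sqrt n$. Put $\Delta=\lfloor n^{0.9}\rfloor+1$, $K=\lfloor n^{0.04}\rfloor$ and $N=\min\{K,U-1\}$.

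Site $e\in[N]$ is an independent uniform variable $s_e\in\{(e-1)K+1,\dots,eK\}$. A's records lie in $\{0,\dots,N\}$ and satisfy $F_x(e-1)=2\Delta s_e$. For $0\le j\le NK$, let B's input $y^{(j)}$ have $(2j+1)\Delta$ copies of $N$ and otherwise zeros. Then

$$F(e-1)-n=\Delta\,(2(s_e-j)-1).$$

So the median is $\#\{e:s_e\le j\}$, and every other value has utility at most $-\Delta$. At the price of doubling $\delta$, we may assume that $\pi$ outputs the exact median on these inputs.

The input $y_e=y^{(eK)}$ always gives output $e$. If two inputs $x,x'$ have $s_e<s'_e$, then $y^{(s_e)}$ gives $e$ with $x$ and $e-1$ with $x'$. Hence site $e$ guards $(y_{e-1},y_e)$ with $\Lambda=4$ and $h=\log K$. Since $|\mathcal Y|=NK+1$, we have $\eta\le1/(10N)$. Lemma 5 gives $c=\Omega(\log K\log N)$. ∎

The two-party protocol of [1] uses $O(\log n\log U)$ bit OTs and bits of communication. By part 2 it is optimal for $8n\le U\le n^{O(1)}$. Without security, $O(\log n)$ bits suffice for this task [14]. By part 1 and Appendix A, the cheapest accurate DP median has the same asymptotic bit cost as the exact one in the range of Table I.

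### D. The Exponential Mechanism for the Median

**Theorem 3.** *There is a constant $C$ such that the following holds for $U\ge n^2$, $\epsilon\le1$ and $C\log U\le\kappa\le\epsilon\sqrt n$. Every $2^{-\kappa}$-secure protocol for $\mathrm{EM}_\epsilon$ has cost $\Omega(\frac\kappa\epsilon\log U\log n)$ in the bit model and $\Omega(\frac\kappa\epsilon\log n)$ in the read model.*

*Proof:* We may assume $c\le n^2$. Put $w=\lfloor\kappa/(8\epsilon)\rfloor$, $N=\lfloor\sqrt n\rfloor$ and $K=\lfloor U/n\rfloor$.

*Inputs.* A holds $(N+1)w\le n/4$ movable records. The $j$-th is uniform in the cell $\{jK,\dots,jK+K-1\}$, independently of the others. In the read model, fix them arbitrarily within their cells. A's remaining records are split evenly between $0$ and $U-1$. For $0\le e\le N$, group $e$ consists of the movable records $ew+1,\dots,(e+1)w$. It lies in $[\theta_e,\theta_{e+1})$, where $\theta_e=(ew+1)K$. Groups $1,\dots,N$ are the sites. Thus $h=w\log K$ in the bit model and $h=w$ in the read model.

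Let $\mathcal Y$ consist of all inputs with at most two distinct values, both in $[1,U-2]$. We have $n/4\le F_x(t)\le3n/4$ for $0\le t<U-1$. Hence every value outside $[\min y,\max y]$ has utility at most $-n/4$. Condition the output on lying in this interval. This changes it by at most $Ue^{-\epsilon n/4}\le2^{-\kappa}$. Now $n$ copies of $\theta$ force the output $\theta$, so (1) applies.

*Links.* Let $x,x'$ differ in group $e$. We bound $\|[\theta_{e-1}]-[\theta_e]\|$. Put $k_0=F_x(\theta_{e-1}-1)$, which is the same for both inputs. Fix $s\in[\theta_{e-1},\theta_e)$, and let $r>s$ be least with $F_x(r-1)\ne F_{x'}(r-1)$. Then $r<\theta_{e+1}$.

For $s\le l<r$, give B $n-k_0$ copies of $l$ and $k_0$ copies of $r$. Under $x$, the value $l$ has weight $1$, and each $\theta\in(l,r]$ has weight

$$W(\theta)=e^{-\epsilon(F_x(\theta-1)-k_0)}\in[e^{-2\epsilon w},1].$$

Under $x'$, only the weight of $r$ changes, and it changes by at least $\epsilon e^{-2\epsilon w}$. Put

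$$V_l=[l]-[r],\qquad R_l=V_l+\sum_{l<\theta<r}W(\theta)V_\theta.$$

The two output distributions correspond to $[r]+R_l/Z$ and $[r]+R_l/Z'$, where $Z,Z'\le U$ are the total weights. Since $|Z-Z'|\ge\epsilon e^{-2\epsilon w}$, inequality (1) gives

$$\|R_l\|\le\Lambda_0:=4U^2e^{2\epsilon w}/\epsilon.$$

We have $V_{r-1}=R_{r-1}$ and, for $l<r-1$,

$$V_l=R_l-R_{l+1}+(1-W(l+1))V_{l+1}.$$

By induction, $\|V_l\|\le2U\Lambda_0$. With $V_r=0$, this gives $\|[s]-[s+1]\|=\|V_s-V_{s+1}\|\le4U\Lambda_0$. Summing over $s$, the pair $(x,x')$ links the inputs that force $\theta_{e-1}$ and $\theta_e$, with

$$\Lambda=4U^2\Lambda_0\le U^{O(1)}2^{\kappa/2}.$$

*Conclusion.* Any single record of group $e$ can be moved within its cell, so site $e$ guards this separated pair in both models. Since $|\mathcal Y|\le nU^2$, we get $\eta\le U^{O(1)}2^{-\kappa/2}\le1/(10N)$ for large $C$. Apply Lemma 5, using $\log K=\Omega(\log U)$. ∎

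For $U\le n^{O(1)}$, both bounds match Theorem 1.

### E. A Dichotomy for Several Quantiles

Fix quantiles $0<q_1<\dots<q_d<1$ and a function $\Phi:\mathbb Z^d\to[0,1]$. Assume that $\Phi(0)=1$ and $\Phi(r)\le e^{-\epsilon\|r\|_\infty}$ for some constant $\epsilon>0$. With $k_i=\lceil2q_in\rceil$, let $\mathrm{EM}_\Phi$ output $(\theta_1,\dots,\theta_d)$ with probability proportional to

$$\Phi\big(r_{k_1}(D,\theta_1),\dots,r_{k_d}(D,\theta_d)\big).$$

Let $\mathbf e_i$ be the $i$-th unit vector and $\phi_i(a)=\Phi(a\mathbf e_i)$. Call $\Phi$ a *product* if $\Phi(r)=\prod_i\phi_i(r_i)$ for all $r$. Scoring by the sum of the absolute rank errors gives a product. For $d\ge2$, scoring by their maximum, whose sensitivity does not grow with $d$, does not.

**Theorem 4.** *Fix $d$, the quantiles and $\Phi$ as above. Let $n\le U\le n^{O(1)}$ and $\kappa\ge(2d+4)\log n$.*

1. *If $\Phi$ is a product, $\mathrm{EM}_\Phi$ has a $2^{-\kappa}$-secure protocol with $O(\kappa\log n)$ reads and bit cost $O(\kappa\log^2n)$.*
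2. *Otherwise, every $2^{-\kappa}$-secure protocol has cost $\Omega(n)$, in either model.*

*Proof:* If $\Phi$ is a product, the coordinates are independent. Truncation and rounding as in Lemma 2 turn each into a slice mechanism of width $O(\kappa)$, with error at most $2^{-\kappa}/d$. Run Algorithm 1 once per coordinate.

For part 2, we may assume $c\le n$ and $\delta=n^{-2d-4}$. Choose $v^*$ with inclusion-minimal support $S$ such that

$$\rho:=\Phi(v^*)-\prod_j\phi_j(v_j^*)\ne0.$$

Then $|S|\ge2$, and $\Phi$ factors on all vectors whose support is a proper subset of $S$.

*Inputs.* Choose a constant $\sigma>0$ and integers $0=M_0<\dots<M_d=n$ with

$$M_{i-1}+4\sigma n\le q_in\le M_i-4\sigma n.$$

Put $K=2^{4d}$, $N=\lfloor\sigma n/K\rfloor-1$ and $z_i=(i-1)(N+2)$. *Zone* $i$ consists of the values $z_i,\dots,z_i+N+1$. Define A's input by

$$F_x(z_i+a)=\lfloor q_in\rfloor+aK+X_{i,a}\qquad(0\le a\le N+1),$$

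with the remaining records placed just after the last zone. Here $X_{i,0}=X_{i,N+1}=0$, and the sites are the pairs $(i,a)$ with $a\in[N]$. We take $g=d$.

In the bit model, these $X_{i,a}$ are independent and uniform in $\{0,\dots,K-1\}$, so $h=4d$. In the read model they are zero, and site $(i,a)$ is the single position of the first record above $z_i+a$. Lowering that record by one sets $X_{i,a}=1$.

B chooses $s\in[N]^d$ and integers $b_i\in[M_{i-1},M_i]$. In zone $i$ it holds $b_i-M_{i-1}$ copies of the *lower* value $z_i+s_i$ and $M_i-b_i$ copies of the *upper* value $z_i+s_i+1$. Thus $|\mathcal Y|\le n^{2d}$. Put

$$v_i=F_x(z_i+s_i)+b_i-k_i.$$

The lower and upper values have rank errors $\min\{v_i,0\}$ and $\max\{v_i,0\}$. As $b_i$ varies, $v_i$ runs in unit steps from at most $-\sigma n$ to at least $\sigma n$. Moreover, $F(z_i+s_i-1)\le k_i-\sigma n$ and $F(z_i+s_i+1)\ge k_i+\sigma n$.

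Condition each $\theta_i$ on being a value that B holds in zone $i$. This changes the output by at most $U^de^{-\epsilon\sigma n}\le\delta$. By taking $b_i$ extreme, B can now force coordinate $i$, with rank error zero. For $s\in[N+1]^d$, write $[s]$ for the input that forces $(z_i+s_i)_i$.

*Interaction.* Suppose all coordinates outside a set $T$ are forced. For $i\in T$ and $v\in\mathbb Z^T$, let $p_i^T(v)$ be the probability that coordinate $i$ takes its upper value. This function depends only on $\Phi$. Let $\zeta\in\mathbb Z^T$. We claim that some $v$ satisfies

$$p_i^T(v)\ne p_i^T(v+\zeta)\tag{2}$$

if $\zeta_i\ne0$, and also if $T=S$ and $\zeta\ne0$.

If $\zeta_i\ne0$, the decay of $\Phi$ makes $p_i^T(\ell\zeta)$ tend to $0$ in one direction of $\ell\in\mathbb Z$ and to $1$ in the other. This gives (2).

Now let $T=S$, $\zeta_i=0$ and $\zeta\ne0$. Write $a=\phi_i(v_i^*)$ and $P=\prod_{j\in S\setminus\{i\}}(1+\phi_j(v_j^*))$. At $v^*$, coordinate $i$ has nonzero rank error with probability

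$$\frac{aP+\rho}{(1+a)P+\rho}\ne\frac a{1+a}.$$

Along $v^*+\ell\zeta$ with $\ell\to\infty$, the coordinates in the support of $\zeta$ have rank error zero with probability tending to one. By minimality of $S$, the weights of the remaining coordinates factor, so the displayed probability tends to $a/(1+a)$. Hence $p_i^S$ is not constant along this line, which gives (2).

Only finitely many triples $(T,i,\zeta)$ have $\|\zeta\|_\infty<K$. For these, $v$ can be taken bounded by a constant, and the difference in (2) is at least a positive constant.

*Links.* Fix $i\in S$ and $s\in[N]^d$. We show that

$$E_i(s)=\{(j,s_j):j\in S\setminus\{i\}\}$$

guards $([s],[s+\mathbf e_i])$ with $\Lambda=O(1)$. Let $x,x'$ differ at every site of $E_i(s)$, and put $\zeta_j=X'_{j,s_j}-X_{j,s_j}$. An input of B that produces offsets $v$ under $x$ produces $v+\zeta$ under $x'$.

First take an edge of the cube $s+\{0,1\}^S$ in a direction $j\ne i$. Force all other coordinates, and use (2) with $T=\{j\}$. By (1), the two ends of the edge are $O(1)$-linked. Hence every corner of the cube is $O(1)$-linked to $[s]$ or to $[s+\mathbf e_i]$, according to its $i$-th coordinate.

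Next use (2) with $T=S$, and replace each corner in (1) by $[s]$ or $[s+\mathbf e_i]$. This gives

$$|p_i^S(v)-p_i^S(v+\zeta)|\cdot\|[s+\mathbf e_i]-[s]\|=O(1),$$

as required. Consequently $\eta=O(n^{-3})$ in both models.

*Counting.* Let $\mathcal A_i(s)$ be the event that $(i,s_i)$ is the first of the sites $(j,s_j)$, $j\in S$, to appear in $\Pi$. By part 3 of Lemma 4,

$$\sum_{i\in S}\Pr\nolimits_{[s]}[\mathcal A_i(s)]\ge1-3\eta\qquad\text{for all }s\in[N]^d.$$

By averaging, there are $i\in S$ and a line $L\subseteq[N]^d$ in direction $i$ with

$$\sum_{s\in L}\Pr\nolimits_{[s]}[\mathcal A_i(s)]\ge N(1-3\eta)/d.$$

The set $E=E_i(s)$ is the same for all $s\in L$. It guards all consecutive pairs on $L$, and $\Pi^E$ determines each $\mathcal A_i(s)$. By part 2 of Lemma 4, we may replace B's input in every term by one fixed input $[s^0]$ on $L$, losing at most $N\eta$ per term. The events $\mathcal A_i(s)$ for $s\in L$ require different sites to be pinned. Therefore

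$$\mathbb E_{[s^0]}|\Pi|\ge N(1-3\eta)/d-N^2\eta=\Omega(n).$$

Part 1 of Lemma 4 gives $c=\Omega(n)$. ∎

## VII. Related Work

*Secure DP Quantiles:* The closest work is that of Böhler and Kerschbaum [3], whose utility function and interval sampling we use. Their later multi-party protocol [4] has standard DP. It selects nested subranges and divides the privacy budget among the selections, so it samples a different distribution. Keller et al. [12] give a maliciously secure two-server system that spends part of the budget on intermediate statistics. Theorem 1 releases only the digits of one sample. In the central model, Gillenwater et al. [9] sample several quantiles jointly. Their score uses the counts between ordered outputs and is not literally of the form covered by Theorem 4.

*Sublinear Secure Computation:* The binary search, the consistency checks and the extraction of inputs from a search tree originate with Aggarwal et al. [1]. We add the windows and the deferred sampling that make them work for a randomized output. Boyle, Ishai and Polychroniadou [5] show that sublinear protocols for certain tasks, including the median with one-sided output, imply private information retrieval or a variant of it. Choi et al. [7] study secure sampling with sublinear communication, including exponential mechanisms, and rule it out for general product sampling. We know of no earlier tight bound for the secure median, and of no earlier dichotomy like Theorem 4.

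*Lower Bound Techniques:* Definition 5 is a quantitative version, for randomized outputs, of the equivalence of inputs in Kushilevitz's characterization of private computation [13]. Stopping a transcript at a frontier appears in work on statistical security such as [16]. Part 1 of Lemma 4 is a direct-sum argument of the kind used in [2]. We combine these ideas to constrain the order in which a party discloses its data.

## VIII. Conclusion

On sorted data, the exponential mechanism for the median can be sampled securely in sublinear time without relaxing differential privacy. In the parameter range of Table I, our protocol is optimal in records read and bits submitted, and the exact-median protocol of [1] is optimal in bits. Among the joint mechanisms of Theorem 4, sublinear cost is possible exactly for products.

Several questions remain. Our median bounds do not match for superpolynomial universes. For the DP mechanisms, we determine the input length of the secure computation but not its optimal circuit size. The lower bounds require small inverse-polynomial simulation error, and those of Theorems 3 and 4 use data sets with repeated values. They do not apply to protocols that may leak additional DP information.

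## Appendix

### A. A DP Median at the Bit Cost of the Exact Median

The following construction applies the between-thresholds idea of Bun, Steinke and Ullman [6] to the search of [1].

**Theorem 5.** *For $\epsilon\le1$ and an integer $\kappa\ge\log(U/\epsilon)$, there is an $\epsilon$-DP mechanism whose output has utility $-O(\kappa/\epsilon)$ with probability at least $1-2^{-\kappa}$. With an ideal functionality, it has a perfectly secure semi-honest protocol of bit cost $O(\log n\log U)$.*

*Proof:* Take $\gamma$ and $\xi$ as in Lemma 2. Put $H=\ln(2(\log U+2)/\xi)$ and $T=6H/\epsilon+1$. The functionality draws Laplace variables $\nu_0$ of scale $2/\epsilon$ and $\nu_1,\dots,\nu_{\log U+1}$ of scale $4/\epsilon$.

The parties submit their sizes and descend a fixed balanced binary search tree on the universe. At the $j$-th pivot $t$, they submit their counts at $t-1$ and $t$. The functionality stops with output $t$ if

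$$u(D,t)+\nu_j\ge-T+\nu_0$$

or if $u(D,t)=0$. Otherwise it announces the side that contains the median.

Except with probability $\xi/2$, we have $|\nu_0|+|\nu_j|\le6H/\epsilon$ for all $j$. In that case the output has utility at least $-2T$, and every pivot of utility at least $-1/2$ passes the noisy test.

Fix neighbors $D,D'$. The quantity $F_D(t)-|D|/2$ is a multiple of $1/2$ and changes by $1/2$ between them. So the two searches cannot be sent in opposite directions. They follow a common list of pivots up to the first one with utility zero for either data set, and that pivot has utility at least $-1/2$ for both.

On a fixed list of queries of sensitivity at most one, reporting the first that passes this noisy test, or that none does, is $\epsilon$-DP [8, Theorem 3.23]. On both $D$ and $D'$, our search agrees with that algorithm except with probability $\xi/2$. Discretize the noise at a further error of $\xi/2$, and apply Lemma 1. When the uniform component is chosen, the functionality steers the search to the uniform value.

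In every case the announcements describe the tree path to the output, so they are determined by it. Each of the at most $\log U+1$ pivots costs $O(\log n)$ bits. ∎

### B. The Exact Median of Distinct Values

*Proof of Theorem 2, part 2:* Assume $c\le\sqrt n$, and put $N=K=\lfloor\sqrt n\rfloor-1$. Let $X_0,\dots,X_N$ be independent and uniform in $\{0,\dots,K-1\}$. For $i=(e-1)K+s$ with $e\in[N]$ and $0\le s\le K$, define

$$o_i=\Big\lfloor\frac{(K-s)X_{e-1}+sX_e}K\Big\rfloor,$$

and let $o_i=X_N$ for $i>NK$. A holds $a_i=n+4i+2o_i$ for $0\le i<n$. These values lie in $[n,6n)$, have the parity of $n$, and satisfy $2\le a_{i+1}-a_i\le6$.

Let $0\le i\le NK$, and let $v\in[n-1,6n]$ have the opposite parity. B's input $y(i,v)$ consists of $v$, the $n-i-2$ smallest universe elements, and $7n,\dots,7n+i$. All $2n$ records are distinct. The median is the point of $[a_i,a_{i+1}]$ closest to $v$.

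Put $y_e=y(eK,n-1)$. Its output is $n+4eK+2X_e$, so consecutive inputs $y_e$ are separated.

Suppose two inputs $x,x'$ have $o'_i\ge o_i+4$, where $i<NK$. Then $v=a_{i+1}+1$ is smaller than $a'_i$. Under $x'$, the inputs $y(i,n-1)$ and $y(i,v)$ have the same median. Under $x$, so do $y(i,v)$ and $y(i+1,n-1)$. Hence $(x,x')$ $4$-links $y(i,n-1)$ and $y(i+1,n-1)$.

Let site $e$ be the block $(X_{e-1},X_e)$. The even sites are disjoint, and so are the odd ones. Call a triple bad for $e$ if, for some $i\in[(e-1)K,eK)$, its three values of $o_i$ differ pairwise by at most three. Every other triple $4K$-links $y_{e-1}$ and $y_e$.

One of the two coefficients in the definition of $o_i$ is at least $1/2$, so $o_i$ takes any given value with probability at most $2/K$. A random triple is therefore bad with probability at most $K(14/K)^2=196/K$. We may take $h=\log(K/196)$.

Finally, $|\mathcal Y|=O(n^2)$ and $\Lambda=4K$ give $\eta=O(n^3\delta)\le1/(10N)$. Lemma 5 yields $c=\Omega(\log^2n)$. ∎
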